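# Waiting times can miss extreme dependence: a sharp integral test for max-stable processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johndrow and Wolpert measure extremal dependence between two sites by comparing two laws: that of the wait for an exceedance at the second site, and that of the same wait started at the first exceedance at the first site. The laws agree under independence. We ask when the converse holds for stationary bivariate max-stable processes in continuous time, with the comparison made in both orders and over an interval of thresholds.

Suppose that the extremograms of the sites, integrated up to lag $t$, are $O(\Psi(t))$ for a nondecreasing function $\Psi$. We show that the converse holds throughout this class if and only if $\int^\infty dt/(t\Psi(t))=\infty$. When the integral converges, we construct a mixing process with continuous paths whose components are equal with probability arbitrarily close to one, yet whose two laws agree exactly, in both orders and at every pair of thresholds. In particular, an extremogram of order $(\log\log t)^\alpha/t$ guarantees the converse if and only if $\alpha\le1$. For processes generated by storms that die out, one pair of thresholds is enough.

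## 1 Introduction

When two series are monitored for extremes, such as rainfall at two gauges or losses on two assets, a first question is whether the extremes of one are related to those of the other. Johndrow and Wolpert (2015) address it through waiting times. They compare the time from an exceedance at one site to the next exceedance at the other with the time from a fixed origin, and report a distance $\gamma$ between the two laws.

The value of this summary depends on what $\gamma=0$ means. Their Section 2.5 asserts for max-stable processes, without proof, that dependence between the sites at any pair of times changes the waiting time law. It concludes that $\gamma$ fully captures temporal dependence under stationarity. Their theorems concern one family of storm models and leave this assertion aside.

Here we determine how far it holds. In discrete time it fails trivially, since $\gamma=0$ for every iid sequence of pairs. We therefore work in continuous time, and we let the method use both orders of the sites and a range of thresholds. The answer is then an integral test on the memory of the individual sites. On one side of the test, $\gamma=0$ forces independence. On the other, there are mixing processes whose components coincide 99% of the time and for which $\gamma$ is identically zero. No choice of metric or threshold repairs this.

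The closest earlier work that we know concerns the $J$-function of a point process, which compares distances seen from a typical point with distances seen from a fixed location. Van Lieshout and Baddeley (1999) introduce its cross-type version. Bedford and van den Berg (1997) show, for a single process on the line, that $J\equiv1$ does not imply the Poisson law. Our example has to be max-stable, work at all thresholds at once, and have the least memory possible.

Yao (2026) shows that independence of jointly stationary ergodic sequences cannot be tested consistently, while Yao and Zhou (2026) show that it can be if one of them is weakly mixing. Since our example is mixing, the obstruction here belongs to the waiting times themselves.

The usual boundary between short and long memory for max-stable processes is integrability of the extremogram (Makogin et al., 2021; Oesting and Rapp, 2023). The boundary found here lies strictly inside the long memory range.

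## 2 Dependence measures based on waiting times

### 2.1 Stationary max-stable pairs

A *storm* is a nonzero càdlàg function $f=(f_1,f_2):\mathbb R\to[0,\infty)^2$. Let $\mu$ be a shift-invariant measure on storms such that $\mu(cA)=\mu(A)/c$ for $c>0$, and

$$
\mu(f_i(0)>1)=1,\qquad \mu\Big(\sup_{[0,1]}f_i>1\Big)<\infty,\qquad i=1,2. \tag{1}
$$

For a Poisson process $\mathcal N$ with intensity $\mu$, put $Y_i(t)=\sup_{f\in\mathcal N}f_i(t)$. We call $Y=(Y_1,Y_2)$ a *stationary max-stable pair*. Every stationary bivariate max-stable process with continuous paths and unit Fréchet margins has this form (de Haan, 1984; Giné, Hahn and Vatan, 1990).

The *extremogram* (Davis and Mikosch, 2009) is

$$
\chi_{ij}(t)=\lim_{y\to\infty}\mathsf P[Y_j(t)>y\mid Y_i(0)>y]=\mu\big(f_i(0)>1,\ f_j(t)>1\big).
$$

### 2.2 The waiting time measure

For thresholds $y_1,y_2>0$, define

$$
V_i=\inf\{t>0:Y_i(t)>y_i\},\qquad Z_{12}=\inf\{t>V_1:Y_2(t)>y_2\}-V_1,
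$$

and define $Z_{21}$ symmetrically. We assume throughout that $V_1,V_2<\infty$ almost surely, as is the case when $Y$ is ergodic. The measure of Johndrow and Wolpert is

$$
\gamma_{12}(y_1,y_2)=\mathrm d\big(\mathcal L(V_2),\mathcal L(Z_{12})\big),\qquad
\gamma_{21}(y_1,y_2)=\mathrm d\big(\mathcal L(V_1),\mathcal L(Z_{21})\big).
$$

We take $\mathrm d$ to be any metric on probability laws, so that $\gamma_{12}=0$ means equality in law. Every semimetric, including the difference of means when these are finite, then vanishes too.

## 3 Waiting times and independence in max-stable processes

We first describe the example and then state the results. The proofs are in the Appendix.

### 3.1 Nested storms

For integers $k\ge-1$ define the wave

$$
w_k(u)=\min\big\{1,\ (2-2\operatorname{dist}(u,2^k\mathbb Z))^+\big\}.
$$

It has period $2^k$, equals 1 at the ends of each period, and is positive for at most two units of time per period. Note that $w_{-1}=w_0\equiv1$.

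**Phases.** Let $\phi_0$ be uniform on $[0,1/2)$. Given $\phi_0,\dots,\phi_k$, choose $\phi_{k+1}$ uniformly from the two points of $[0,2^k)$ for which

$$
\phi_k+\phi_{k+1}\in2^{k-1}\mathbb Z. \tag{2}
$$

By induction, $\phi_k$ is uniform on $[0,2^{k-1})$.

**Blocks.** For $k\ge0$, block $k$ is a bivariate path in local time $u\in[0,2^k)$. Its *slow* site follows $w_k(u)$, and its *fast* site follows $w_{k-1}(\phi_k+u)$. An independent fair coin decides which site is slow in block 0, and the sites exchange roles from each block to the next.

**Excursions.** Fix $\varepsilon\in(0,1)$ and positive numbers

$$
1=p_0\ge p_1\ge p_2\ge\cdots,\qquad 6\sum_{k\ge1}p_k\le\varepsilon. \tag{3}
$$

Draw $K$, independently of the phases and the coin, with $\mathsf P[K\ge k]=p_k$. Start with block 0. For $k=0,\dots,K-1$ in turn, cut block $k$ at local time $\phi_{k+1}$ and insert block $k+1$ there. The result is an *excursion*, of length $\tau=2^{K+1}-1$.

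**The process.** Concatenate a two-sided iid sequence of excursions into a path $g$, with excursion 0 on $[0,\tau)$. Set

$$
Q(A)=\mathsf E\int_0^\tau\mathbf 1\{g(u+\cdot)\in A\}\,du,\qquad m=\int f_1(0)\,Q(df).
$$

Let $\mu$ be the image of

$$
m^{-1}\,\zeta^{-2}d\zeta\cdot2\,d\lambda\cdot Q(df),\qquad \zeta>0,\quad \lambda\in[1/2,1],
$$

under $(\zeta,\lambda,f)\mapsto\zeta f(\lambda\,\cdot)$. We call the resulting $Y$ a *nested storm process*.

Within a block, the uniform phase makes the sites look independent to an observer who sees only the neighbouring exceedances. Yet both sites equal 1 throughout block 0, which accounts for most of the storm's activity.

Building stable-type processes from a recurrent process with infinite invariant measure is a standard device (Rosiński and Samorodnitsky, 1996). The independence of two periodic motions with uniform relative phase is classical, and Yao and Zhou (2026) also use it. Inserting one closed cycle into another is the usual way to build an Euler tour.

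### 3.2 Main results

**Theorem 3.1 (Detection when the integral diverges).** *Let $Y$ be a stationary max-stable pair, put $U(t)=\int_0^t\min\{\chi_{11}(u),\chi_{22}(u)\}\,du$, and suppose that*

$$
\int_1^\infty\frac{dt}{t\,U(t)}=\infty. \tag{4}
$$

*The following are equivalent.*

- *(a) $\gamma_{12}(y,y)=0$ for all $y$ in some nonempty open interval.*
- *(b) $\chi_{12}(h)=0$ for all $h>0$.*
- *(c) $(Y_1(t))_{t\le0}$ is independent of $(Y_2(t))_{t\ge0}$.*
- *(d) $\gamma_{12}(y_1,y_2)=0$ for all $y_1,y_2>0$.*

*If (a) holds for both $\gamma_{12}$ and $\gamma_{21}$, then the processes $Y_1$ and $Y_2$ are independent.*

Condition (4) needs a bound on the memory of only one site. The next result shows that it cannot be weakened, even if all four extremograms are bounded.

**Theorem 3.2 (Undetected dependence when the integral converges).** *Let $\varepsilon\in(0,1)$, and let $\Psi:[1,\infty)\to(0,\infty)$ be nondecreasing with $\int_1^\infty dt/(t\Psi(t))<\infty$. There is a mixing stationary max-stable pair with continuous paths such that:*

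- *(a) $\gamma_{12}(y_1,y_2)=\gamma_{21}(y_1,y_2)=0$ for all $y_1,y_2>0$;*
- *(b) $\mathsf P[Y_1(t)=Y_2(t)]\ge1-\varepsilon$ for each $t$, and $\chi_{12}(0)\ge1-\varepsilon$;*
- *(c) $\int_0^t\chi_{ij}(u)\,du=O(\Psi(t))$ as $t\to\infty$, for all $i,j$.*

*If moreover $\Psi(t)=1+\int_1^tL(u)\,du/u$ with $L$ positive, nondecreasing and slowly varying, then $\chi_{ij}(t)=O(L(t)/t)$ for all $i,j$.*

The construction explains the form of the test. A storm completes about $1/p_k$ excursions by time $2^k$, so (c) calls for $p_k$ of order at least $1/\Psi(2^k)$. The expected number of blocks in an excursion is $\sum p_k$, and the construction needs this to be finite.

Taking $L(t)=(\log\log(t+e^e))^\alpha$ gives $\Psi(t)\asymp\log t\,(\log\log t)^\alpha$. The two theorems then yield the following.

**Corollary 3.3 (The critical rate of decay).** *Fix $\alpha\ge0$, and consider the mixing stationary max-stable pairs with continuous paths for which $\chi_{11}(t)$ and $\chi_{22}(t)$ are $O((\log\log t)^\alpha/t)$. The vanishing of $\gamma_{12}$ and $\gamma_{21}$ at all thresholds implies independence throughout this class if and only if $\alpha\le1$.*

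### 3.3 A single pair of thresholds

**Proposition 3.4 (Storms that die out).** *Let $Y$ be a stationary max-stable pair with $f_2(t)\to0$ as $t\to\infty$ for $\mu$-almost every $f$. If $\gamma_{12}(y_1,y_2)=0$ for one pair $y_1,y_2>0$, then (b), (c) and (d) of Theorem 3.1 hold.*

The hypothesis holds when $Y_2$ is a mixed moving maximum (Dombry and Kabluchko, 2017, Theorem 3). It covers the max-stable velocity processes of Johndrow and Wolpert, observed at two sites and scaled to unit margins, provided the rate constant in their Theorem 3.4 is finite. For their Gaussian kernel $\chi_{12}(h)>0$, so $\gamma_{12}>0$ at every pair of thresholds.

## 4 Discussion

For max-stable processes, the waiting time laws over a range of thresholds characterise independence under short memory and slightly beyond it. Past the boundary (4), they can miss nearly complete dependence.

The information is lost in averaging over $V_1$. By (6) below, $\mathcal L(Z_{12}\mid V_1=0)=\mathcal L(V_2)$ at one pair of thresholds if and only if $\chi_{12}(h)=0$ for all $h>0$. This needs no condition on memory.

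Our results concern the population quantities and say nothing about the sampling behaviour of their estimators. Johndrow and Wolpert motivate their procedure with Markov margins but do not require them, and we do not claim that our example has them. We also leave open the exact boundary when only one pair of thresholds is used.

# Appendix

## A. A balance condition

Fix $y_1,y_2>0$. For a storm $f$ write

$$
v=\inf\{u>0:f_1(u)>y_1\},\qquad b_u=\inf\{x>0:f_2(u+x)>y_2\}.
$$

For $s,t>0$ put

$$
F_t(s)=\mu(v<s,\ b_v\ge t),\qquad G_t(s)=\mu(v<s,\ b_s\ge t),
$$

and set $F_t(0)=\mu(v=0,\ b_0\ge t)$. By (1), $\mu(v<s)=O(1+s)$.

Shift invariance gives $\mu(v=s')\ge\mu(v=s)$ for $0<s'<s$. These are uncountably many disjoint subsets of a set of finite measure, so $\mu(v=s)=0$ for $s>0$. Thus $F_t$ is continuous on $[0,\infty)$.

A shift also identifies $G_t(s)$ with the measure of storms that have $b_0\ge t$ and $f_1>y_1$ somewhere in $(-s,0)$. Thus $G_t$ is nondecreasing.

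**Lemma A.1.** *At thresholds $(y_1/c,y_2/c)$, for $c,t>0$,*

$$
\frac{\mathsf P[Z_{12}\ge t]}{\mathsf P[V_2\ge t]}=1-e^{-cF_t(0)}+c\int_{(0,\infty)}e^{-cG_t(s)}\,dF_t(s). \tag{5}
$$

*Proof.* Dividing the thresholds by $c$ is equivalent to multiplying $\mu$ by $c$. Hence $\mathsf P[V_2\ge t]=e^{-c\mu(b_0<t)}>0$. On $\{V_1=0\}$ we have $Z_{12}=V_2$, so

$$
\mathsf P[V_1=0,\ Z_{12}\ge t]=\mathsf P[V_2\ge t]\,\big(1-e^{-cF_t(0)}\big). \tag{6}
$$

On $\{V_1>0\}$, almost surely exactly one storm has $v=V_1$. Call this value $s$. Then $Z_{12}\ge t$ means that this storm has $b_v\ge t$ and no other storm has $b_s<t$. The other storms must therefore avoid a set of intensity

$$
c\mu(v\le s\text{ or }b_s<t)=cG_t(s)+c\mu(b_0<t).
$$

The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that $\mathsf E\sum_{f\in\mathcal N}\Phi(f,\mathcal N-\delta_f)=\int\mathsf E\,\Phi(f,\mathcal N)\,\nu(df)$ for $\Phi\ge0$ and a Poisson process of intensity $\nu$. With $\nu=c\mu$, it gives the integral term in (5). ∎

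**Lemma A.2.**

- *(i) If $F_t=G_t$ for all $t>0$, then $\gamma_{12}(y_1,y_2)=0$.*
- *(ii) If $\gamma_{12}(y_1/c,y_2/c)=0$ for all $c$ in a nonempty open interval, then*

$$
\mu(v<s,\ b_v<t)\le\mu(v<s,\ b_s<t)\qquad\text{for all }s,t>0. \tag{7}
$$

*Proof.* (i) Since $V_1<\infty$ almost surely, $\mu(v<\infty)=\infty$. Hence $G_t(s)\ge\mu(v<s)-\mu(b_0<t)\to\infty$ as $s\to\infty$. For $c=1$ the integral in (5) is therefore $e^{-F_t(0)}$, and the ratio is 1.

(ii) Let $\pi$ be the image under $G_t$ of the measure $dF_t$ on $(0,\infty)$. By (5), its Laplace transform is $e^{-cF_t(0)}/c$ on an interval. So $\pi$ is Lebesgue measure on $(F_t(0),\infty)$. Since $G_t(u)<G_t(s)$ implies $u<s$,

$$
F_t(s)-F_t(0)\ge\pi\big([0,G_t(s))\big)\ge G_t(s)-F_t(0).
$$

Thus $F_t(s)\ge G_t(s)$. Subtracting both from $\mu(v<s)$ gives (7). ∎

## B. Proof of Theorem 3.1 and Proposition 3.4

### B.1 The implications that do not use (4)

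Clearly (c) implies (b), and (d) implies (a).

Assume (b). By homogeneity, $\mu(f_1(u)f_2(u')>0)=0$ for all rational $u<u'$. By right continuity, almost no storm has any real times $u\le u'$ with $f_1(u)f_2(u')>0$. The two processes in (c) are therefore generated by disjoint sets of storms, and so are independent. Also $b_v=\infty$ almost everywhere on $\{v<\infty\}$, so $F_t(s)=G_t(s)=\mu(v<s)$. Lemma A.2(i) gives (d).

If (b) holds in both orders, almost every storm vanishes identically at one of the sites. Then $Y_1$ and $Y_2$ are independent.

### B.2 Proof that (a) implies (b)

Take $y_1=y_2=1$, so that (7) holds. Say that a storm *visits* an interval if $\max(f_1,f_2)>1$ somewhere in it. Let $\theta(t)$ be the measure of storms that visit $(0,t)$. By right continuity and shift invariance, the measure of those that visit both $(0,t)$ and $(t,2t)$ is

$$
D(t)=2\theta(t)-\theta(2t).
$$

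For $M\ge2$,

$$
\int_1^M\frac{D(t)}{t^2}\,dt=2\int_1^M\frac{\theta(t)}{t^2}\,dt-2\int_2^{2M}\frac{\theta(t)}{t^2}\,dt\le2\int_1^2\frac{\theta(t)}{t^2}\,dt<\infty. \tag{8}
$$

Fix $h>0$ and put

$$
X_t(f)=\int_0^t\mathbf 1\{f_1(u)>1,\ f_2(u+h)>1\}\,du.
$$

If $X_t>0$, then $v<t$ and $b_v<t+h$. By (7),

$$
\mu(X_t>0)\le\mu(v<t,\ b_t<t+h)\le D(t+h).
$$

The last step holds because these storms visit both $(-h,t)$ and $(t,2t+h)$.

Next, $\int X_t\,d\mu=t\chi_{12}(h)$. The storms for which the integrand of $X_t$ equals 1 at both $u$ and $u'$ have measure at most $\min\{\chi_{11},\chi_{22}\}(|u-u'|)$. Hence $\int X_t^2\,d\mu\le2tU(t)$. Here $U(t)>0$, since right continuity gives $\chi_{ii}(0+)=1$. The Cauchy–Schwarz inequality now gives

$$
\frac{\chi_{12}(h)^2}{t\,U(t)}\le\frac{2D(t+h)}{t^2}.
$$

The right side is integrable over $[1,\infty)$ by (8). So (4) forces $\chi_{12}(h)=0$. ∎

### B.3 Proof of Proposition 3.4

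Let $\ell=\sup\{u:f_2(u)>y_2\}$, so that $\ell<\infty$ almost everywhere. As $t\to\infty$,

$$
F_t(s)\downarrow F(s):=\mu(v<s,\ \ell\le v),\qquad G_t(s)\downarrow G(s):=\mu(v<s,\ \ell\le s),
$$

and $F_t(0)\downarrow F(0):=F(0+)$. Note that $G(s)-F(s)=\mu(v<\ell\le s)$.

Suppose that $\chi_{12}(h)>0$ for some $h>0$. By homogeneity there is an integer $N\ge1$ for which $\{f_1(1)>y_1,\ N<\ell\le N+1\}$ has measure $\eta>0$. Its delays by $0,1,2,\dots$ are disjoint and lie in $\{v<\ell\}$. Hence

$$
G(s)\ge F(s)+\eta\,(s-N-1)^+. \tag{9}
$$

Since $\mu(v<s)=O(1+s)$, the function $e^{-G(v)}\mathbf 1\{0<v<\infty\}$ is $\mu$-integrable. Dominated convergence in (5), with $c=1$, gives

$$
e^{-F(0)}=\int_{(0,\infty)}e^{-G}\,dF\le\int_{(0,\infty)}e^{-F}\,dF=e^{-F(0)}-e^{-F(\infty)}.
$$

Thus $F(\infty)=\infty$. But then $dF$ charges $(N+1,\infty)$, and (9) makes the inequality strict, a contradiction. This proves (b), and Section B.1 gives (c) and (d). ∎

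## C. Proof of Theorem 3.2

Sections C.1–C.3 apply to any sequence satisfying (3).

### C.1 The paths and the measure

At each time, the construction assigns to each site a *level* $j$, the index of the wave it follows, and a *phase* in $[0,2^j)$. We claim:

> **(W)** In an excursion, the path of each site is a concatenation of whole periods of waves $w_j$ with $j\ge0$, traversed in agreement with the assigned phases, and of stretches at level $-1$, where it equals 1.

This is clear for block 0 alone. Consider the insertion of block $k+1$. By (2), the fast site of block $k$ is at phase 0 at the cut, and it receives one whole period of $w_{k+1}$. The slow site is at phase $\phi_{k+1}$, and it continues along $w_k$ for exactly two more periods. Its single period of $w_k$ therefore becomes three consecutive periods. This proves (W) by induction.

It follows that $g$ is continuous and that every component of $\{g_i>0\}$ has length at least 1.

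Moving the origin to the start of another excursion preserves the law of $g$. Splitting according to the excursion that contains $u+x$, and renumbering, shows that $Q$ is invariant under the shift by $x$. The same renumbering gives Campbell's formula: if $R(f)$ is a locally finite set that shifts with $f$, and $\Phi\ge0$, then

$$
\int\sum_{r\in R(f)}\Phi\big(f(r+\cdot),r\big)\,Q(df)=\mathsf E\sum_{r\in R(g)\cap[0,\tau)}\int_{\mathbb R}\Phi\big(g(r+\cdot),x\big)\,dx. \tag{10}
$$

Let $S=\{u:g(u)\ne0\}$. Each block meets $S$ in measure at most 6, and block 0 consists of one unit of time at $(1,1)$. By (3),

$$
Q\big(f(0)=(1,1)\big)\ge1,\qquad Q\big(f(0)\ne0\big)=\mathsf E\,|S\cap[0,\tau)|\le1+\varepsilon. \tag{11}
$$

So $1\le m\le1+\varepsilon$. The bound on component lengths gives

$$
Q\Big(\sup_{[0,1]}f_i>0\Big)\le\int_{-1}^2Q(f_i(u)>0)\,du<\infty.
$$

The coin makes $Q$ symmetric in the sites. Hence $\mu$ satisfies (1), and it is shift invariant and homogeneous. On a compact interval only finitely many storms exceed any positive level, so $Y$ has continuous paths.

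By (11), $\chi_{12}(0)\ge1/m\ge1-\varepsilon$. The largest value at time 0 among storms with $f_1(0)=f_2(0)$ is Fréchet with scale at least $1/m$. The largest coordinate at time 0 among the other storms is an independent Fréchet variable with scale at most $\varepsilon/m$. The former is the larger with probability at least $1/(1+\varepsilon)$, and then $Y_1(0)=Y_2(0)$. This proves (b).

### C.2 Exact balance

**Lemma C.1.** *For a nested storm process, $F_t=G_t$ for all $t>0$ and all thresholds.*

*Proof.* The identity is linear in $\mu$. The factors $\zeta$ and $\lambda$ only rescale the thresholds and $(s,t)$. So it suffices to prove it with $Q$ in place of $\mu$, for arbitrary thresholds.

If $y_1\ge1$, both sides vanish. If $y_2\ge1$, both equal $Q(v<s)$. Assume therefore that $y_1,y_2<1$.

Put $a_u=\inf\{x>0:f_1(u-x)>y_1\}$. Let $R$ be the set of right endpoints of the maximal intervals on which $f_1\le y_1$. For $r>0$, we have $v=r$ exactly when $r\in R$ and $r\le a_r$. Formula (10) and shift invariance give

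$$
F_t(s)=\mathsf E\int_0^\tau\mathbf 1\{g_1(u)>y_1,\ b_u\ge t\}\,du+\mathsf E\sum_{r\in R\cap[0,\tau)}(s\wedge a_r)\,\mathbf 1\{b_r\ge t\}, \tag{12}
$$

$$
G_t(s)=\mathsf E\int_0^\tau\mathbf 1\{a_u<s,\ b_u\ge t\}\,du, \tag{13}
$$

where $a$, $b$ and $R$ are evaluated on $g$.

By (W), each period begins and ends above the threshold. Hence $g_1(u)$, $a_u$ and membership of $u$ in $R$ are determined by the level and phase of site 1 at $u$. Likewise, $b_u$ is determined by the level and phase of site 2. We can therefore compare (12) and (13) block by block.

Condition on the coin and on $K\ge k$, which leaves $\phi_k$ uniform. In block $k$, let:

- $j\in\{k-1,k\}$ be the level of site 1;
- $\Delta$ be the length of the single interval per period on which $w_j\le y_1$, with $\Delta=0$ if $j\le0$;
- $\beta$ be the fraction of phases of site 2 at which $b\ge t$.

Each fixed phase $x$ of site 1 occurs $2^{k-j}$ times in the block. The expected number of these occurrences with $b\ge t$ is $2^{k-j}\beta$, as we check in the two cases.

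- If $j=k$, the occurrence is at local time $x$. The phase of site 2 there is $\phi_k+x$ modulo $2^{k-1}$, which is uniform.
- If $j=k-1$, the occurrences are at the two local times congruent to $x-\phi_k$ modulo $2^{k-1}$. One is uniform on each half of $[0,2^k)$, and the phase of site 2 equals the local time.

The phases of site 1 with $g_1>y_1$ have measure $2^j-\Delta$. Those with $a<s$ have measure $2^j-\Delta+s\wedge\Delta$. If $\Delta>0$, exactly one phase belongs to $R$, and $a=\Delta$ there. So block $k$ contributes

$$
2^{k-j}\beta\,\big(2^j-\Delta+s\wedge\Delta\big)
$$

to each of (12) and (13). Averaging over the coin and summing over $k$ with weights $p_k$ completes the proof. ∎

### C.3 The memory of a storm

Put $\kappa(x)=Q(f(0)\ne0,\ f(x)\ne0)$ and $\sigma_n=\mathsf E[\tau;\,K\le n]$. Below, $C$ denotes an absolute constant that may change from line to line.

**Lemma C.2.** *For $n\ge1$ and $T=2^n$,*

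$$
\int_0^T\kappa(x)\,dx\le\frac C{p_n},\qquad \int_0^Tx\,\kappa(x)\,dx\le C\Big(T+\frac{\sigma_n}{p_n^2}\Big).
$$

*Proof.* The first integral is the expected area of the set of pairs

$$
(u,u')\in(S\cap[0,\tau))\times S,\qquad 0\le u'-u\le T.
$$

The second is the same expected area weighted by $u'-u$. We use three facts.

1. Since $p_k$ is nonincreasing and $\sum p_k\le2$, we have $(k+1)p_k\le2$.

2. For $1\le k\le K$, block $k$ is separated from blocks $0,\dots,k-2$, and from the endpoints $0$ and $\tau$, by the two pieces of block $k-1$. These have lengths $\phi_k$ and $2^{k-1}-\phi_k$. So block $k$ exists and comes within $T$ of those blocks or endpoints with probability at most $4p_k2^{n-k}$.

3. Suppose that two points lie in blocks $0,\dots,k$ or at the endpoints, and are within $T$ of each other. Then their distance is at most $2^{k+1}+\tau\mathbf 1\{K\le n\}$. Indeed, either the interval between them lies in blocks $0,\dots,k$, or it contains all of block $K$, which forces $2^K\le T$.

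*Pairs in the same excursion.* Classify these by the larger of the two block indices, $k$. The pairs with a given $k$ have area at most $72(k+1)\mathbf 1\{K\ge k\}$. By fact 1, those with $k\le n$ have expected area at most $Cn$. By facts 1 and 3, their expected weighted area is at most

$$
72\sum_{k\le n}(k+1)\big(2^{k+1}p_k+\sigma_n\big)\le C(T+n^2\sigma_n).
$$

For $k>n$, treat separately the cases in which the smaller index is $k-1$ or $k$. Facts 1 and 2 bound the total expected area by

$$
72\sum_{k>n}\big(2p_k+4kp_k2^{n-k}\big)\le C,
$$

and hence the weighted area by $CT$.

*Pairs in different excursions.* Suppose that $l\ge0$ whole excursions lie between $u$ and $u'$. Each has length at most $T$, and hence has $K<n$. By independence and (11), the expected area is at most

$$
4\sum_{l\ge0}(1-p_n)^l=4/p_n.
$$

For the weighted area, split $u'-u$ into the two partial excursions and the $l$ whole ones. Facts 2 and 3 give

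$$
\mathsf E\int_{S\cap[0,\tau)}u\,\mathbf 1\{u\le T\}\,du\le6\sum_{k\le n}\big(2^{k+1}p_k+\sigma_n\big)+24T\sum_{k>n}p_k2^{n-k}\le C(n\sigma_n+Tp_n).
$$

Here we used $\sum_{k\le n}2^kp_k=\mathsf E[2^{(K\wedge n)+1}-1]\le\sigma_n+2Tp_n$. The same bound holds with $\tau-u$ in place of $u$ in the integrand. By independence, the expected weighted area is at most

$$
C(n\sigma_n+Tp_n)\sum_{l\ge0}(1-p_n)^l+4\sigma_n\sum_{l\ge1}l(1-p_n)^{l-1}
\le C\Big(T+\frac{n\sigma_n}{p_n}+\frac{\sigma_n}{p_n^2}\Big).
$$

Since $n\le2/p_n$ by fact 1, adding the two kinds of pairs proves both estimates. ∎

### C.4 Completion of the proof

Set

$$
p_k=\delta\max\big\{1/\Psi(2^{k-1}),\ 2^{-k/2}\big\},\qquad k\ge1.
$$

This sequence is nonincreasing, and it is summable by the hypothesis on $\Psi$. So (3) holds for small $\delta>0$.

Since $m\ge1$ and $g_i\le1$, for $t>0$ we have

$$
\chi_{ij}(t)\le2\int_{1/2}^1\kappa(\lambda t)\,d\lambda=\frac2t\int_{t/2}^t\kappa(x)\,dx. \tag{14}
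$$

Let $2^{n-1}\le t<2^n$ with $n\ge1$. By (14) and Lemma C.2,

$$
\int_0^t\chi_{ij}(u)\,du\le2\int_0^t\kappa(x)\,dx\le\frac C{p_n}\le\frac C\delta\,\Psi(t),
$$

which is (c).

The same estimates give $\chi_{ij}(t)\le C/(tp_n)=O(t^{-1/2})$. Mixing follows by the usual argument (see Kabluchko and Schlather, 2010). Let $A$ and $B$ be finite intersections of events $\{Y_i(u)\le y\}$ with $y>0$, and let $B_t$ be $B$ shifted by $t$. Then

$$
\log\frac{\mathsf P[A\cap B_t]}{\mathsf P[A]\,\mathsf P[B]}
$$

is the measure of storms that violate both $A$ and $B_t$. It is bounded by a finite linear combination of terms $\chi_{ij}(t+\text{const})$, and so tends to zero. These events form a generating $\pi$-system, so $Y$ is mixing.

In particular, $V_1,V_2<\infty$ almost surely. Lemmas C.1 and A.2(i) give $\gamma_{12}\equiv0$, and symmetry in the sites gives $\gamma_{21}\equiv0$. This is (a).

Finally, let $\Psi(t)=1+\int_1^tL(u)\,du/u$ as in the theorem. By Karamata's theorem, $\Psi$ is slowly varying. Hence $p_k=\delta/\Psi(2^{k-1})$ for large $k$, and $p_{k+1}/p_k\to1$. For large $k$ we also have $p_k-p_{k+1}\le L(2^k)p_k^2/\delta$. Since $2^kp_k^2$ eventually grows geometrically and $L$ is nondecreasing,

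$$
\sigma_n\le\sum_{k\le n}2^{k+1}(p_k-p_{k+1})=O\big(2^nL(2^n)\,p_n^2\big).
$$

By (14) and the second estimate of Lemma C.2,

$$
\chi_{ij}(t)\le\frac4{t^2}\int_0^tx\,\kappa(x)\,dx=O\Big(\frac{1+L(2t)}t\Big)=O\Big(\frac{L(t)}t\Big).\qquad∎
$$
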